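# Learning conditional expected shortfall with optimal error on every fraction of the scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known error bounds for learning a conditional expected shortfall (ES) in general hypothesis spaces are mean-square bounds. They depend at first order on the value-at-risk (VaR) error, unless an $L^4$ bound on that error is available. We construct one estimator that satisfies an oracle inequality on the worst fraction $u$ of the scenarios, simultaneously for all $u\in(0,1]$. The VaR enters at second order, the covariate distribution is arbitrary, and the loss needs only a second moment in its upper tail.

Suppose that the VaR and the ES lie in classes of sup-norm entropy $t^{-1/\beta}$ and $t^{-1/\gamma}$. With $n$ samples and tail probability $\varepsilon$, the error on the worst fraction $u$ is then at most of order $(1\vee n\varepsilon u)^{-\rho}$, where $\rho=\min\{\gamma/(2\gamma+1),\,2\beta/(2\beta+1)\}$. Under these entropy conditions the estimator is minimax optimal up to constants, in every $L^p$ norm and for every law-invariant coherent risk measure of the absolute error. The usual two-step estimator can be polynomially slower, already in $L^2$. We also obtain faster rates for ReLU networks than those previously proved.

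**Keywords:** *Value-at-Risk, Expected Shortfall, Oracle inequality, Minimax rate, Stress testing, Neural networks.*

## 1 Introduction

A learned conditional ES is evaluated scenario by scenario, and the values often feed a further risk calculation, such as a capital charge or a stress test. Its error on a small set of scenarios can therefore matter as much as its average error.

Nguyen (2020) analyzed the two-step estimator. It fits a VaR function $\hat q$ in a space $\mathcal F$ by quantile regression, and then fits an ES function $\hat s_{\hat q}$ in a space $\mathcal G$ by least squares. Writing $q$ and $s$ for the true functions, the main result of that report (Theorem 3.7, extended in Theorem 3.10) reads

$$\|\hat s_{\hat q}-s\|_2\le\inf_{g\in\mathcal G}\|q-g\|_2+2(1+\varepsilon^{-1})\|\hat q-q\|_2+\varepsilon^{-1}\|(Y-q)^+\|_2+\text{sampling term}.\tag{1}$$

The third term does not vanish as the sample grows. Later work removed it (Section 2.3), but left two problems for general hypothesis spaces: (i) obtaining an ES rate that depends on the *square* of the VaR rate, and (ii) controlling the whole distribution of the error over the scenarios. We solve both with one estimator.

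### 1.1 Learning Framework

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. We write $P$ for the expectation over a fresh copy, $P_n$ for the sample average, and $\mathrm E$ for other expectations. Norms of functions refer to the law $P_X$ of $X$. The confidence level is $1-\varepsilon$, with $\varepsilon\in(0,1)$, and we set

$$N=n\varepsilon .$$

The hypothesis spaces $\mathcal F$ (for the VaR) and $\mathcal G$ (for the ES) are nonempty countable sets of measurable functions. As in Barron & Cover (1991), each space carries complexities $K$ satisfying

$$\sum_{f\in\mathcal F}e^{-K(f)}\le1,\qquad\sum_{g\in\mathcal G}e^{-K(g)}\le1.\tag{2}$$

For a finite space, $K$ can be the logarithm of its size. Uncountable classes are handled through nets. Neither space needs to contain the true function.

### 1.2 Outline and Contributions

Section 2 gives the definitions and reviews earlier bounds. Section 3 builds and analyzes the estimator. Section 4 proves matching upper and lower bounds for infinite classes. Section 5 treats neural networks.

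The contributions are (i) an oracle inequality valid on all fractions of the scenarios at once (Theorem 3.4), (ii) the minimax risk under entropy conditions, with no logarithmic gap (Theorems 4.1 and 4.2), (iii) a proof that the two-step estimator does not reach this risk (Proposition 4.3), and (iv) adaptive rates for ReLU networks (Corollary 5.1).

## 2 Conditional Value-at-risk and Expected Shortfall

### 2.1 Definition and Functional Representation

**Definition 2.1 (Conditional VaR and ES).** Let $q(x)$ be the left $(1-\varepsilon)$-quantile of $Y$ given $X=x$. Put

$$\ell(y,v)=v+\varepsilon^{-1}(y-v)^+,\qquad R(x,v)=\mathrm E[\ell(Y,v)\mid X=x],\qquad s(x)=R(x,q(x)).$$

By Rockafellar & Uryasev (2000, 2002), $q(x)$ minimizes $R(x,\cdot)$. For a continuous conditional law, $s(x)$ is the mean of $Y$ beyond $q(x)$. Replacing $q$ by a function $f$ creates the bias

$$e_f(x)=R(x,f(x))-s(x)\ge0.$$

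If the conditional density between $q$ and $f$ lies in $[M_1,M_2]$, two integrations give

$$\frac{M_1}{2\varepsilon}(f-q)^2\le e_f\le\frac{M_2}{2\varepsilon}(f-q)^2.\tag{3}$$

The two-step estimator is

$$\hat q\in\arg\min_{f\in\mathcal F}P_n\ell(Y,f),\qquad\hat s_{\hat q}\in\arg\min_{g\in\mathcal G}P_n(\ell(Y,\hat q)-g)^2.\tag{4}$$

### 2.2 The Error on the Worst Scenarios

For a bounded function $h$, let $h^*$ be the nonincreasing rearrangement of $|h(X)|$ on $(0,1)$. For $b\ge0$, let $\Delta_b(h)=P(|h|-b)^+$.

**Definition 2.2 (Tail norm).** For $u\in(0,1]$,

$$\|h\|_{(u)}=\frac1u\int_0^uh^*(v)\,dv=\min_{b\ge0}\Big\{b+\frac{\Delta_b(h)}u\Big\}=\sup_{dQ/dP_X\le1/u}\int|h|\,dQ,\tag{5}$$

where $Q$ ranges over probability measures.

These are the standard representations of the ES of $|h(X)|$ at level $1-u$. The last one shows that a tail norm controls the error under every stressed scenario distribution with density at most $1/u$. We shall use

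$$\Delta_{b+b'}(h+h')\le\Delta_b(h)+\Delta_{b'}(h'),\qquad\Delta_b(h)\le u\|h\|_{(u)}\ \text{ if }b\ge\|h\|_{(u)}.\tag{6}$$

The second inequality holds because a minimizer in (5) is at most $\|h\|_{(u)}$.

More generally, let $\mathcal W$ be any nonempty set of nonnegative nonincreasing functions on $(0,1)$ with uniformly bounded integrals, and put

$$\|h\|_{\mathcal W}=\sup_{w\in\mathcal W}\int_0^1h^*(u)w(u)\,du.$$

This family includes all $L^p$ norms. It also includes all law-invariant coherent risk measures of $|h(X)|$ (Kusuoka 2001; Jouini et al. 2006).

### 2.3 Overview of Known Error Bounds

**A. Expected shortfall regression.** Barrera et al. (2024) gave consistent Rademacher bounds for the two-step approach, allowing heavy tails. The quadratic bias (3) is a case of Neyman orthogonality. It was exploited in linear models by Barendse (2020) and He et al. (2023), for local linear estimators by Olma (2021), and for generic learners by Kallus & Oprescu (2023). Foster & Syrgkanis (2023) give the general theory.

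In an $L^2$ bound, (3) produces the term $\|\hat q-q\|_4^2$, so an $L^4$ rate for the first step is needed. The closest work is Yu et al. (2026), on deep networks. They note that sharp $L^4$ bounds are open for network estimators, and they control the $L^4$ error by the $L^2$ error. The inequality $\|h\|_4^2\le\|h\|_\infty\|h\|_2$ then returns a first-order term. We change the estimator so that no $L^4$ bound is needed.

**B. Mean regression.** Our construction borrows several ideas.

- Comparing two candidates on the set where one exceeds the other goes back to Yatracos (1985). Li et al. (2026), building on an estimator of Baraud and Maillard, prove $L^1$ oracle inequalities of this kind for conditional means. This corresponds to $u=1$.
- Amortila et al. (2024) compare candidates only where they differ by more than a threshold. For a finite class that is misspecified in sup norm, they bound quantiles of the error.
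- Ma et al. (2023) identify the effective sample size $nu$ for kernel regression under a density ratio bounded by $1/u$.
- Our merging of resolutions adapts Lepski's (1991) comparison principle and the geometric thinning used in real interpolation (Brudnyi & Krugljak 1991).

## 3 Convergence Analysis for a Multiresolution Approach

Fix a known constant $B>0$.

**Assumption 1.** The functions $q$, $s$ and all members of $\mathcal F$ and $\mathcal G$ take values in $[-B,B]$. Moreover, $\mathrm E[((Y-q(X))^+)^2\mid X]\le\varepsilon B^2$ almost surely.

**Assumption 2.** For every $f\in\mathcal F$, $(f-q)^2\le Be_f$ almost surely.

Nguyen (2020) assumes that $Y$ and the hypothesis spaces are bounded by some $B_0$, and that the density bounds behind (3) hold. Both of our assumptions then hold with $B=\max(2B_0,2\varepsilon/M_1)$. Here $Y$ may be unbounded, and no upper bound on the density is required.

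Dividing $Y$ and all functions by $B$, **we take $B=1$ until Theorem 3.4**. The output of the algorithm is multiplied back by $B$.

### 3.1 Training Algorithm

Let $\Lambda=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ be the set of resolutions. For $\lambda=2^{-j}$, put

$$z_\lambda=\log\big(10(1+j)^2\big),\qquad\operatorname{pen}(g,\lambda)=\frac{12(K(g)+z_\lambda)}{N\lambda},\qquad Y_\lambda=Y\wedge\frac2\lambda .$$

The penalty is nonincreasing in $\lambda$.

For a triple $(g,g',\lambda)\in\mathcal G^2\times\Lambda$, let $A=\{x:g(x)-g'(x)>8\lambda\}$. We estimate $P(1_As)$ by refitting the VaR on $A$ alone:

$$\hat\mu=\inf_{f\in\mathcal F}\Big\{P_n[1_A\ell(Y_\lambda,f)]+\frac{4K(f)}N\Big\}.$$

We then form

$$T_1(g,g',\lambda)=P_n[1_A(g-4\lambda)]-\hat\mu,\qquad T_2(g,g',\lambda)=\hat\mu-P_n[1_A(g'+4\lambda)].$$

A large $T_1$ indicates that $g$ is too high on $A$, and a large $T_2$ that $g'$ is too low. The VaR fit cancels in their sum:

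$$T_1+T_2=P_n(g-g'-8\lambda)^+.\tag{7}$$

The score of $g$ at resolution $b\in\Lambda$ is

$$\Gamma(g,b)=\operatorname{pen}(g,b)+\sup_{g'\in\mathcal G,\ \lambda\in\Lambda,\ \lambda\ge b}\Big[\max\{T_1(g,g',\lambda),T_2(g',g,\lambda)\}-\operatorname{pen}(g',\lambda)\Big]^+.$$

The statistics $T_1,T_2$ are uniformly bounded over triples, so the score is finite. By (2), only finitely many $g$ have a penalty below any given number. Hence $\Gamma(\cdot,b)$ attains its minimum. Ties are broken in a fixed order. We write $[y]_c$ for $y$ clipped to $[-c,c]$.

**Algorithm 1 (Multiresolution ES regression).**

1. For each $b\in\Lambda$, compute $a(b)=\min_g\Gamma(g,b)$ and a minimizer $\hat g_b$.
2. Set $b_1=\min\Lambda$. Given $b_l$, let $b_{l+1}$ be the smallest $b\in\Lambda$ with $b>b_l$ and $a(b)\le a(b_l)/2$. Stop at $b_M$, when there is no such $b$.
3. With $g_l=\hat g_{b_l}$, return

$$\hat s=[\hat h]_1,\qquad\hat h=g_M+\sum_{l=1}^{M-1}[g_l-g_{l+1}]_{8b_{l+1}}.$$

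The algorithm starts from a coarse fit and adds finer corrections of decreasing amplitude. It uses no sample splitting. It does not depend on $u$, on $P_X$, on the approximation errors, or on the probability of the guarantee.

### 3.2 The error of the comparison statistics

Fix $\delta\in(0,1)$ and put $\tau=\log(1/\delta)$.

**Lemma 3.1 (Deviation bounds).** *With probability at least $1-\delta$, the following hold for every triple $(g,g',\lambda)$ and every $f\in\mathcal F$, with $k=K(g)+K(g')+z_\lambda+\tau$:*

$$T_1\le\Delta_\lambda(g-s)+\frac{12k}{N\lambda},\tag{8}$$

$$T_2\le\Delta_\lambda(g'-s)+2\Delta_\lambda(e_f)+\frac{8K(f)}N+\frac{12k}{N\lambda},\tag{9}$$

$$P(g-g'-8\lambda)^+\le2(T_1+T_2)+\frac{6k}N.\tag{10}$$

*Proof.* Fix a triple and put $p=P_X(A)$. We use Bernstein's inequality (Theorem 7.1) three times.

*Step 1: the true VaR.* For every $v\le1$,

$$\ell(Y,v)-\ell(Y_\lambda,v)=\varepsilon^{-1}(Y-2/\lambda)^+\le\frac{\lambda}{4\varepsilon}\big((Y-q)^+\big)^2.\tag{11}$$

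The inequality uses $2/\lambda\ge q+1/\lambda$ and $(y-1/\lambda)^+\le\lambda(y^+)^2/4$. By Assumption 1, truncation therefore lowers the conditional mean by at most $\lambda/4$.

Let $h$ be $g-4\lambda$ or $g'+4\lambda$. On $A$, both lie in $[-1,1]$. The variable $Z_h=1_A(\ell(Y_\lambda,q)-h)$ takes values in $[-2,3/(\varepsilon\lambda)]$, an interval of length at most $5/(\varepsilon\lambda)$. Also,

$$PZ_h^2\le p(2+\varepsilon^{-1/2})^2\le9p/\varepsilon .$$

Outside an event of probability $e^{-k}$, a given one-sided deviation of $P_nZ_h$ from its mean is thus at most

$$\sqrt{\frac{18pk}N}+\frac{5k}{3N\lambda}\le\frac34\lambda p+\frac{8k}{N\lambda}.$$

Adding the truncation bias, we have, outside probability $2e^{-k}$,

$$\begin{aligned}-P_nZ_{g-4\lambda}&\le P[1_A(g-s-3\lambda)]+\frac{8k}{N\lambda},\\P_nZ_{g'+4\lambda}&\le P[1_A(s-g'-3\lambda)]+\frac{8k}{N\lambda}.\end{aligned}\tag{12}$$

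*Step 2: the refitted VaR.* Let $V_f=1_A(\ell(Y_\lambda,f)-\ell(Y_\lambda,q))$. By the equality in (11), $V_f$ is unchanged if $Y_\lambda$ is replaced by $Y$. Hence $PV_f=P(1_Ae_f)$. Put

$$D=|f-q|\le2,\qquad I=\varepsilon^{-1}\int_{f\wedge q}^{f\vee q}1_{\{Y>t\}}\,dt\in[0,D/\varepsilon].$$

Then $V_f=1_A\operatorname{sign}(f-q)(D-I)$. It follows that $|V_f|\le2/\varepsilon$ and $\mathrm E[I\mid X]\le D+e_f$. By Assumption 2,

$$\mathrm E[V_f^2\mid X]\le1_A\Big(D^2+\frac D\varepsilon(D+e_f)\Big)\le\frac4\varepsilon1_Ae_f.$$

With $k_f=k+K(f)$, we get, outside probability $2e^{-k_f}$,

$$|P_nV_f-PV_f|\le\sqrt{\frac{8k_fPV_f}N}+\frac{4k_f}{3N}\le PV_f+\frac{4k_f}N.$$

By (2), this holds for all $f$ outside probability $2e^{-k}$. Now

$$\hat\mu-P_n[1_A\ell(Y_\lambda,q)]=\inf_f\{P_nV_f+4K(f)/N\}.$$

Therefore, for every $f$,

$$-\frac{4k}N\le\hat\mu-P_n[1_A\ell(Y_\lambda,q)]\le2P(1_Ae_f)+\frac{8K(f)+4k}N.\tag{13}$$

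Inequalities (12) and (13) give (8). They also give (9), once we write

$$(s-g'-3\lambda)+2e_f=(s-g'-\lambda)+2(e_f-\lambda).$$

*Step 3: the distance between candidates.* The function $\phi=(g-g'-8\lambda)^+$ lies in $[0,2]$, so $P\phi^2\le2P\phi$. Outside probability $e^{-k}$,

$$P\phi-P_n\phi\le\sqrt{\frac{4kP\phi}n}+\frac{2k}{3n}\le\frac{P\phi}2+\frac{3k}N.$$

With (7), this gives (10).

The failure probability for one triple is at most $5e^{-k}$. By (2), the sum over triples is at most $\frac\delta2\sum_{j\ge0}(1+j)^{-2}<\delta$. □

Until Theorem 3.4 we work on the event of Lemma 3.1. The next lemma shows that good candidates have small scores, and that any two candidates with small scores are close.

**Lemma 3.2 (Properties of the score).** *For all $g,g'\in\mathcal G$, $f\in\mathcal F$ and $b,b'\in\Lambda$,*

$$\Gamma(g,b)\le\Delta_b(g-s)+2\Delta_b(e_f)+\frac{8K(f)}N+2\operatorname{pen}(g,b)+\frac{12\tau}{Nb},\tag{14}$$

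$$\Delta_{8(b\vee b')}(g-g')\le5\big(\Gamma(g,b)+\Gamma(g',b')\big)+\frac{12\tau}N.\tag{15}$$

*Proof.* For each triple,

$$\frac{12k}{N\lambda}\le\operatorname{pen}(g,\lambda)+\operatorname{pen}(g',\lambda)+\frac{12\tau}{N\lambda}.$$

Apply (8) to $(g,g',\lambda)$ and (9) to $(g',g,\lambda)$, and subtract $\operatorname{pen}(g',\lambda)$. All remaining terms are nonincreasing in $\lambda$, which proves (14).

For (15), take $\lambda=b\vee b'$. The definition of the score gives

$$\begin{aligned}T_1(g,g',\lambda)&\le\Gamma(g,b)-\operatorname{pen}(g,b)+\operatorname{pen}(g',\lambda),\\T_2(g,g',\lambda)&\le\Gamma(g',b')-\operatorname{pen}(g',b')+\operatorname{pen}(g,\lambda).\end{aligned}$$

Thus $T_1+T_2\le\Sigma:=\Gamma(g,b)+\Gamma(g',b')$. Since a score is at least its penalty, $6k/N\le\Sigma/2+6\tau/N$. By (10),

$$P(g-g'-8\lambda)^+\le\tfrac52\Sigma+6\tau/N.$$

Exchange $(g,b)$ with $(g',b')$ and add the two bounds. □

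### 3.3 The approximation error of $\hat s$

The merged function is close to every candidate with a small score, at every resolution. The thinning in step 2 of the algorithm avoids a factor equal to the number of resolutions.

**Lemma 3.3 (Merging).** *For all $g\in\mathcal G$ and $b\in\Lambda$,*

$$\Delta_{24b}(\hat h-g)\le45\,\Gamma(g,b)+\frac{12\tau}{Nb}.$$

*Proof.* Write $a_l=a(b_l)$ and $d_l=g_l-g_{l+1}$. By construction, $b_{l+1}\ge2b_l$ and $a_{l+1}\le a_l/2$. Let $m$ be the last index with $b_m\le b$. Either $b=b_m$, or $b$ was passed over in step 2. In both cases,

$$a_m\le2a(b)\le2\Gamma(g,b).$$

Since $g_m=g_M+\sum_{l=m}^{M-1}d_l$, we have

$$\hat h-g_m=\sum_{l<m}[d_l]_{8b_{l+1}}-\sum_{l=m}^{M-1}\big(d_l-[d_l]_{8b_{l+1}}\big).$$

The first sum is bounded pointwise by $8\sum_{l\le m}b_l\le16b_m$. The $l$-th term of the second sum has $L^1$ norm $\Delta_{8b_{l+1}}(d_l)$. By (15),

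$$\Delta_{16b}(\hat h-g_m)\le\sum_{l=m}^{M-1}\Big(5(a_l+a_{l+1})+\frac{12\tau}N\Big)\le15a_m+(M-m)\frac{12\tau}N.$$

Again by (15), $\Delta_{8b}(g_m-g)\le5a_m+5\Gamma(g,b)+12\tau/N$.

Finally, $b_{m+1},\dots,b_M$ are distinct powers of two in $(b,1]$. Hence $M-m+1\le1+\log_2(1/b)\le1/b$, because $1/b$ is a power of two. Adding the two bounds through (6) proves the lemma. □

Clipping to $[-1,1]$ does not increase the distance to $s$. Lemma 3.3, (14) and (6) therefore give, for all $f$, $g$ and $b\in\Lambda$,

$$\Delta_{25b}(\hat s-s)\le46\Delta_b(g-s)+90\Delta_b(e_f)+\frac{360K(f)}N+\frac{1080(K(g)+z_b+\tau)}{Nb}.\tag{16}$$

Choosing $b$ according to $u$ yields the main result, which we state for general $B$.

**Theorem 3.4 (Approximation error for ES on every fraction of the scenarios).** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put*

$$\zeta_u=\log(10/\delta)+2\log\log_2(2+n\varepsilon u).$$

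*With probability at least $1-\delta$, simultaneously for all $u\in(0,1]$, $g\in\mathcal G$ and $f\in\mathcal F$,*

$$\|\hat s-s\|_{(u)}\le140\Big(\|g-s\|_{(u)}+\|e_f\|_{(u)}\Big)+470B\left(\sqrt{\frac{K(g)+\zeta_u}{n\varepsilon u}}+\frac{K(f)}{n\varepsilon u}\right).\tag{17}$$

*Proof.* Take $B=1$ and put

$$r=\sqrt{\frac{K(g)+\zeta_u}{Nu}},\qquad\bar b=\max\big\{\|g-s\|_{(u)},\|e_f\|_{(u)},4r\big\}.$$

If $\bar b>1$, then (17) follows from $|\hat s-s|\le2$.

Otherwise $1/n\le(Nu)^{-1/2}\le\bar b\le1$, so there is $b=2^{-j}\in\Lambda$ with $\bar b\le b\le2\bar b$. Then $2^{1+j}\le2\sqrt{Nu}\le2+Nu$, which gives $z_b+\tau\le\zeta_u$. By (5), (6) and (16),

$$\begin{aligned}\|\hat s-s\|_{(u)}&\le25b+u^{-1}\Delta_{25b}(\hat s-s)\\&\le50\bar b+46\|g-s\|_{(u)}+90\|e_f\|_{(u)}+\frac{360K(f)}{Nu}+270r.\end{aligned}$$

Bounding $\bar b$ by the sum of its three entries proves (17). □

The four terms in (17) are (i) the approximation error of the ES, (ii) the bias of the VaR candidate, which by (3) is a *squared* approximation error, (iii) the ES complexity at sample size $n\varepsilon u$, and (iv) the VaR complexity, *without a square root*. The best pair $(f,g)$ may change with $u$, while $\hat s$ stays the same.

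**A. Mean-square error for finite hypothesis spaces**

For a direct comparison with (1), take $K(f)=\log|\mathcal F|$ and $K(g)=\log|\mathcal G|$.

**Corollary 3.5.** *On the event of Theorem 3.4, for a universal constant $C$,*

$$\|\hat s-s\|_2\le C\left(\min_{\mathcal G}\|g-s\|_2+\min_{\mathcal F}\|e_f\|_2+B\sqrt{\frac{\log|\mathcal F|+(\log|\mathcal G|+\zeta_1)\log(2+N)}N}\right).$$

*Proof.* Since $h^*(u)\le\|h\|_{(u)}$, Hardy's inequality gives $\|h\|_2^2\le\int_0^1\|h\|_{(u)}^2\,du\le4\|h\|_2^2$. Since $|\hat s-s|\le2B$, each of the two sampling terms in (17) may be capped at $2B$. Take $L^2(du)$ norms, and use

$$\int_0^1(1\wedge c/u)\,du\le c\big(1+\log^+(1/c)\big),\qquad\int_0^1(1\wedge c/u)^2\,du\le2c.\qquad\square$$

## 4 Optimal Bounds for Infinite Hypothesis Spaces

Let $\mathcal Q$ and $\mathcal S$ be classes of measurable functions into $[-1,1]$. Fix $\beta,\gamma,H_0>0$ and $B\ge4$.

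**Assumption 3.** For each $t\in(0,1]$, the classes $\mathcal Q$ and $\mathcal S$ have sup-norm $t$-nets of sizes at most $\exp(H_0t^{-1/\beta})$ and $\exp(H_0t^{-1/\gamma})$, respectively. The nets consist of measurable functions into $[-1,1]$.

For example, a Hölder ball of smoothness $\alpha$ on $[0,1]^d$ has index $\alpha/d$.

Let $\mathcal P(\mathcal Q,\mathcal S)$ be the set of laws with $q\in\mathcal Q$ and $s\in\mathcal S$ that satisfy the moment bound of Assumption 1 and, for almost every $x$,

$$\begin{aligned}R(x,v)-s(x)&\ge(v-q(x))^2/B&&\text{for }|v|\le1,\\R(x,v)-s(x)&\le B(v-q(x))^2&&\text{for }|v-q(x)|\le1/B.\end{aligned}\tag{18}$$

There is no condition on $P_X$. Define

$$\rho=\min\Big\{\frac\gamma{2\gamma+1},\frac{2\beta}{2\beta+1}\Big\},\qquad\varphi(u)=(1\vee Nu)^{-\rho},\qquad\|\varphi\|_{\mathcal W}=\sup_{w\in\mathcal W}\int_0^1\varphi w.$$

### 4.1 The upper bound

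Let $\mathcal F$ be the union over $j\ge0$ of the $2^{-j}$-nets of $\mathcal Q$. A function that first appears in the $j$-th net receives $K(f)=H_02^{j/\beta}+(j+1)\log2$. Build $\mathcal G$ from $\mathcal S$ in the same way, with $\gamma$ in place of $\beta$. Then (2) and Assumptions 1 and 2 hold throughout $\mathcal P(\mathcal Q,\mathcal S)$.

**Theorem 4.1 (Upper bound).** *Under Assumption 3, there is $C=C(B,H_0,\beta,\gamma)$ such that, for every law in $\mathcal P(\mathcal Q,\mathcal S)$,*

$$\mathrm E\sup_{0<u\le1}\frac{\|\hat s-s\|_{(u)}}{\varphi(u)}\le C.$$

*In particular, $\mathrm E\|\hat s-s\|_{\mathcal W}\le C\|\varphi\|_{\mathcal W}$ for every $\mathcal W$.*

*Proof.* When $Nu$ is below a constant, use $|\hat s-s|\le2B$. Otherwise take dyadic radii

$$t\asymp(Nu)^{-\gamma/(2\gamma+1)},\qquad t'\asymp(Nu)^{-\beta/(2\beta+1)},\qquad t'\le1/B.$$

Choose $g$ within $t$ of $s$, and $f$ within $t'$ of $q$, in the corresponding nets. Then

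$$\sqrt{K(g)/(Nu)}\le Ct,\qquad K(f)/(Nu)\le Ct'^2,\qquad e_f\le Bt'^2.$$

Since $\rho<1/2$, we also have $\sqrt{\zeta_u/(Nu)}\le C(1+\sqrt\tau)\varphi(u)$.

By Theorem 3.4, the supremum is at most $C(1+\sqrt\tau)$ with probability at least $1-e^{-\tau}$. The estimator does not depend on $\tau$, so we can integrate this tail bound. The last claim follows from $h^*(u)\le\|h\|_{(u)}$. □

### 4.2 The lower bound

Take $\varepsilon\le1/2$ and $d=1$. Let $\psi$ be supported on $[-1,1]$, with $|\psi|\le1/2$ and $\int\psi=0$. Let $\nu_\psi$ be the law with density $1-2\varepsilon$ on $[-2,-1)$ and density $\varepsilon(1+\psi)$ on $[-1,1]$.

Under $\nu_\psi$, the VaR solves $\int_q^1(1+\psi)=1$. The function $v\mapsto\mathrm E\ell(Y,v)$ has second derivative $1+\psi\in[1/2,3/2]$ almost everywhere on $[-1,1]$. We use two perturbations.

- Let $\psi_1=1_{(1/2,1]}-1_{(0,1/2]}$, so that $\int\psi_1^2=1$. For $\psi=\theta\psi_1$ with $0\le\theta\le1/2$,
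$$q=0,\qquad s=\tfrac12+\tfrac\theta4.\tag{19}$$
- Let $\psi_2$ be odd, equal to $1$ on $(0,1/2]$ and to $-1/3$ on $(1/2,1]$. Then $\int_0^1\psi_2=1/3$, $\int_0^1y\psi_2(y)\,dy=0$ and $\int\psi_2^2=10/9$. For $\psi=\pm\theta\psi_2$ we have $\mathrm E\ell(Y,0)=1/2$, and the second derivative between $0$ and $q$ is $1+\theta$. Hence
$$q=\pm\frac\theta{3(1+\theta)},\qquad s=\frac12-\frac{\theta^2}{18(1+\theta)}.\tag{20}$$

All these laws satisfy the moment bound and (18) for $B\ge4$. In (20), the sign changes the VaR but not the ES.

For $i\ge1$, let $r_i(x)\in\{-1,1\}$ encode the $i$-th binary digit of the fractional part of $x$. Put $r_0=0$.

**Theorem 4.2 (Lower bound).** *Let $H_0\ge2/(1-2^{-1/(\beta\vee\gamma)})$. There are classes $\mathcal Q,\mathcal S$ satisfying Assumption 3 such that, for all $n\ge1$, all $\varepsilon\le1/2$ and all $\mathcal W$,*

$$\inf_{\tilde s}\ \sup_{\mathcal P(\mathcal Q,\mathcal S)}\mathrm E\|\tilde s-s\|_{\mathcal W}\ge\frac1{1728}\|\varphi\|_{\mathcal W},$$

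*where the infimum is over all estimators.*

*Proof.* We apply the classical hypercube and $\chi^2$-mixture arguments (Tsybakov 2009, Chapter 2) at all resolutions at once. Set $\eta=\gamma$ if $\rho=\gamma/(2\gamma+1)$ (Case 1), and $\eta=\beta$ otherwise (Case 2). For $j\ge1$, put

$$\theta_j=2^{-j},\qquad H_j=\theta_j^{-1/\eta}\ge1,\qquad I_j=[j,j+1).$$

*The covariates.* Let $U$ be uniform on $(0,1)$. Let $J$ be the smallest $j\ge1$ with $NU\theta_j^2\le H_j/4$. Given $U$, draw $X$ uniformly on $I_J$. With $p_j=P_X(I_j)$,

$$Np_j\theta_j^2\le H_j/4,\qquad\theta_J\ge\tfrac14(1\vee NU)^{-\eta/(2\eta+1)}.\tag{21}$$

The second bound is clear when $J=1$. Otherwise it follows from the failure of the defining inequality at $J-1$.

*Case 1.* Divide $I_j$ into $m_j=\lfloor H_j\rfloor$ equal cells. On each cell, let the conditional law of $Y$ be $\nu_0$ or $\nu_{\theta_j\psi_1}$, according to independent fair coins.

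Fix all coins but one, belonging to a cell of $I_j$. The $\chi^2$ divergence of the perturbed sample law from the unperturbed one is

$$(1+\varepsilon p_j\theta_j^2/m_j)^n-1\le e^{1/2}-1\le1.$$

By (19), the two values of $s$ on this cell differ by $\theta_j/4$.

*Case 2.* Put $m_j=\lfloor e^{H_j}\rfloor$. Independently over $j$, let $\omega_j=0$ with probability $1/2$, and otherwise let $\omega_j$ be uniform on $\{1,\dots,m_j\}$. At $x\in I_j$, use the law $\nu_\psi$ with $\psi=\theta_jr_{\omega_j}(x)\psi_2$.

Fix all coordinates except $\omega_j$. The likelihood ratio of $\omega_j=i$ to $\omega_j=0$ is

$$L_i=\prod_{k=1}^n\big(1+1_{I_j}(X_k)\theta_jr_i(X_k)\psi_2(Y_k)\big).$$

Under $\omega_j=0$, orthogonality of the $r_i$ gives $\mathrm EL_iL_{i'}=1$ for $i\ne i'$. By (21),

$$\mathrm EL_i^2=\big(1+\tfrac{10}9\varepsilon p_j\theta_j^2\big)^n\le e^{5H_j/18}.$$

The $\chi^2$ divergence of the mixture over $i\ge1$ from the law under $\omega_j=0$ is therefore at most

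$$e^{5H_j/18}/m_j\le2e^{-13/18}<1.$$

By (20), $s$ takes the same value on $I_j$ for all $i\ge1$. This value differs from $1/2$ by at least $\theta_j^2/27$.

*The risk.* In both cases, fix $x\in I_j$ and condition on the other coordinates of the prior. Then $s(x)$ has two equally likely values, and the corresponding sample laws are within $1/2$ in total variation. By Theorem 7.2, the expected error at $x$ is at least a quarter of the gap. Under the prior, $\mathrm E|\tilde s(x)-s(x)|$ is thus at least $\theta_j/16$ in Case 1, and at least $\theta_j^2/108$ in Case 2.

Take a fresh pair $(U,X)$ and any $w\in\mathcal W$. The Hardy–Littlewood rearrangement inequality and (21) give

$$\mathrm E\|\tilde s-s\|_{\mathcal W}\ge\mathrm E\big[|\tilde s(X)-s(X)|\,w(U)\big]\ge\frac1{1728}\int_0^1\varphi w.$$

The worst-case risk is at least this average risk. Take the supremum over $w$.

*The entropy.* Let $\mathcal Q$ and $\mathcal S$ consist of the VaR and ES functions just constructed, using $\nu_0$ outside $\bigcup_jI_j$. They do not depend on $n$, $\varepsilon$ or $\mathcal W$.

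To approximate them within $t$, it suffices to specify the coordinates with $\theta_j>t$. In Case 1, $\mathcal Q=\{0\}$, and level $j$ adds at most $\theta_j^{-1/\gamma}$ to the log-size of the net of $\mathcal S$. In Case 2, level $j$ adds at most $\log(1+m_j)\le2\theta_j^{-1/\beta}$ for $\mathcal Q$, and at most $\log2\le\theta_j^{-1/\gamma}$ for $\mathcal S$. Summing the geometric series verifies Assumption 3. □

The constants in Theorems 4.1 and 4.2 do not depend on the norm. In particular, for fixed $p\in[1,\infty)$ and $n\varepsilon\ge2$, the minimax $L^p$ risk under these entropy conditions has the exact order

$$\begin{cases}(n\varepsilon)^{-\rho},&p<1/\rho,\\\big(\log(n\varepsilon)/(n\varepsilon)\big)^{1/p},&p=1/\rho,\\(n\varepsilon)^{-1/p},&p>1/\rho.\end{cases}\tag{22}$$

Since $\rho<1/2$, the first line always covers $p=2$. The exponent $\rho$ equals the usual regression exponent $\gamma/(2\gamma+1)$ exactly when $\beta\ge\gamma/(2\gamma+2)$. Thus $\beta\ge1/2$ suffices for every $\gamma$, whereas a first-order bound requires $\beta\ge\gamma$.

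### 4.3 A lower bound for the two-step approach

No sharper analysis of (4) can give (22). The example below adapts the error concentration idea of Amortila et al. (2024). Here both spaces contain the true function, and the failure comes from overfitting.

**Proposition 4.3.** *Fix $\beta>0$ and $\varepsilon\le1/2$. For each large $n$, there are finite classes $\mathcal F,\mathcal G$ satisfying Assumption 3 with $H_0=37$ and every $\gamma>0$, and a law in $\mathcal P(\mathcal F,\mathcal G)$, such that, with probability tending to one,*

$$\|\hat s_{\hat q}-s\|_2=\tfrac18\,n^{-\beta/(2\beta+1)}.$$

*Proof.* Put

$$\theta=n^{-\beta/(2\beta+1)},\qquad H=36n\theta^2=36\theta^{-1/\beta},\qquad m=\lfloor e^H\rfloor.$$

Let $X=-1$ with probability $\theta^2$, and otherwise let $X$ be uniform on $[0,1)$. Let $Y\sim\nu_0$ be independent of $X$. Then $q=0$, $s=1/2$, and $R(x,v)=(1+v^2)/2$ for $|v|\le1$. Take

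$$\mathcal F=\{0,f_1,\dots,f_m\},\qquad f_i=\theta r_i1_{[0,1)}+\tfrac121_{\{-1\}},\qquad\mathcal G=\big\{\tfrac12,\ \tfrac12+\tfrac181_{\{-1\}}\big\}.$$

Two balls of radius $\theta$ cover $\mathcal F$, and $\log|\mathcal F|\le37\theta^{-1/\beta}$. So Assumption 3 holds.

For $r=\pm1$, write $\ell(y,r\theta)-\ell(y,0)=c_0(y)+rc_1(y)$. Then $0\le c_0\le\theta/\varepsilon$ and $Pc_0=\theta^2/2$. Moreover, $c_1(y)=\theta$ for $y\le-\theta$. We have

$$P_n[\ell(Y,f_i)-\ell(Y,0)]\le\tfrac12P_n1_{\{X=-1\}}+P_nc_0+\frac1n\sum_{k:X_k\ne-1}r_i(X_k)c_1(Y_k).\tag{23}$$

By Chebyshev's inequality, two events hold with probability tending to one. The first two terms of (23) sum to at most $2\theta^2$. The number $n'$ of indices with $X_k\ne-1$ and $Y_k\le-\theta$ is at least $n/4$.

Condition on all $Y_k$ and on the set $\{k:X_k=-1\}$. The variables $r_i(X_k)$ in (23) are then independent fair signs. By Theorem 7.3, for large $n$ and each $i$, the $n'$ selected signs sum to at most $-\sqrt{Hn'}$ with probability at least $e^{-2H/3}$. Independently, the rest of the sum is nonpositive with probability at least $1/2$. When both occur, the last term of (23) is at most $-3\theta^2$.

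These events are independent over $i$, and $me^{-2H/3}\to\infty$. With probability tending to one, some $f_i$ therefore has strictly smaller empirical loss than $0$, and so $\hat q(-1)=1/2$.

The average of $\ell(Y_k,1/2)$ over $\{k:X_k=-1\}$ converges in probability to $5/8$. Least squares thus selects the second element of $\mathcal G$, whose $L^2$ error is $\theta/8$. □

On the same problems, Theorem 4.1 with any $\gamma>\beta$ gives a strictly larger exponent.

## 5 Neural Network Model

Let $X\in[0,1]^d$. Following Schmidt-Hieber (2020), consider compositions $h_k\circ\dots\circ h_0$ of maps between bounded boxes. Each coordinate of $h_i$ lies in a Hölder ball of smoothness $\alpha_i$ and depends on at most $t_i$ variables. The *index* of the composition is

$$\eta=\min_i\frac{\alpha_i}{t_i}\prod_{l>i}(\alpha_l\wedge1).$$

Let $\mathcal{NN}(L,W,S)$ be the ReLU networks with $L$ hidden layers of width $W$ and at most $S$ nonzero parameters, all in $[-1,1]$. We use two results of that paper.

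- **Covering** (Lemma 5 there). For $j\ge1$, $\mathcal{NN}(L,W,S)$ has a sup-norm $2^{-j}$-net of log-size at most $C_dS(j+L\log(W+1))$.
- **Approximation** (Theorem 5 and Lemma 3 there, combined as in the proof of Theorem 1). For $t\le1/2$, a composition of index $\eta$ is within $t$ in sup norm of a network with $L\le C\log(1/t)$, $W\le Ct^{-1/\eta}$ and $S\le Ct^{-1/\eta}\log(1/t)$. The constant depends only on the composition class.

Let $\mathcal F=\mathcal G$ be the union of these nets over all integers $L,W,S,j\ge1$, with outputs clipped to $[-1,1]$. Let $K$ be the log-size of the net plus $(L+W+S+j)\log2$, taking the smallest value for repeated functions. Then (2) holds. Clipping is a ReLU operation, so $\hat s$ is itself a ReLU network.

**Corollary 5.1 (Adaptive rate for networks).** *Let $q$ and $s$ be compositions of indices $\beta$ and $\gamma$ with values in $[-1,1]$. Assume (18) and the moment bound of Assumption 1. Then, for every $P_X$,*

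$$\mathrm E\sup_{0<u\le1}\frac{\|\hat s-s\|_{(u)}}{\varphi(u)\log^{3\rho}(e+Nu)}\le C.$$

*In particular, for $n\varepsilon\ge2$,*

$$\mathrm E\|\hat s-s\|_2\le C\Big(\frac{\log^3(n\varepsilon)}{n\varepsilon}\Big)^{\rho}.$$

*The constant depends only on $B$ and the two composition classes. The estimator uses no knowledge of these classes.*

*Proof.* By the two cited results, a composition of index $\eta$ is within $t$ of a candidate with $K\le Ct^{-1/\eta}\log^3(1/t)$. Repeat the proof of Theorem 4.1, replacing $Nu$ by $Nu/\log^3(e+Nu)$ in the choice of both radii. For the $L^2$ bound, square and integrate in $u$, using $\rho<1/2$. □

For example, take $\beta=1/2$ and $\gamma=2$. Passing from $L^4$ to $L^2$, as in Yu et al. (2026), leaves a VaR term of order $n^{-1/4}$. Corollary 5.1 gives $n^{-2/5}$, up to logarithms.

## 6 Conclusion

Refitting the VaR on comparison sets and merging the fits across resolutions gives one ES estimator with an oracle inequality on every fraction of the scenarios. Under entropy conditions, it attains the minimax risk in all the norms $\|\cdot\|_{\mathcal W}$, with the exact dependence on $n$ and $\varepsilon$. The result has three limits:

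- The guarantee is statistical. Algorithm 1 solves nested optimization problems, and we do not claim an efficient implementation.
- The scale $B$ must be known, and the numerical constants are not optimized.
- Theorem 4.2 concerns the hardest classes with the given entropies. Particular classes, including composition classes, may allow a smaller VaR term.

## 7 Appendix: Standard Inequalities

**Theorem 7.1 (Bernstein's inequality; Boucheron et al. 2013, Theorem 2.10).** *Suppose that $|Z-PZ|\le c$ and $\operatorname{Var}Z\le v$. For each choice of sign, with probability at least $1-e^{-k}$,*

$$\pm(P_nZ-PZ)\le\sqrt{2vk/n}+ck/(3n).$$

**Theorem 7.2 (Two-point bound; cf. Tsybakov 2009, Chapter 2).** *For probability laws $Q_0,Q_1$, real numbers $s_0,s_1$ and any statistic $T$,*

$$\tfrac12\mathrm E_{Q_0}|T-s_0|+\tfrac12\mathrm E_{Q_1}|T-s_1|\ge\tfrac12|s_0-s_1|\big(1-\mathrm{TV}(Q_0,Q_1)\big).$$

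*Moreover, $\mathrm{TV}(Q_0,Q_1)\le\frac12\sqrt{\chi^2(Q_1\|Q_0)}$.*

*Proof.* Integrate $|T-s_0|+|T-s_1|\ge|s_0-s_1|$ against $Q_0\wedge Q_1$. The second claim is the Cauchy–Schwarz inequality. □

**Theorem 7.3 (Moderate deviations; Dembo & Zeitouni 1998, Theorem 3.7.1).** *Let $S_k$ be a sum of $k$ independent fair signs. If $H\to\infty$ and $H/k\to0$, then*

$$H^{-1}\log\Pr\big(S_k\le-\sqrt{Hk}\big)\to-1/2.$$
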